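# An Exponential Lower Bound, for Every Choice of Signs, on Determining a Random Graph from Ising Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider recovering the graph of an Ising model on $p$ variables from $n$ samples. The graph is Erdős–Rényi with mean degree about $d/2$, conditioned to have maximum degree at most $d$. The weight that a pair receives if it is an edge is fixed in advance and known. Let $d$ lie between a large constant and $p/2$. For every choice of signed weights of magnitude between $\lambda$ and $2\lambda$, order $\lambda^{-2}e^{\Omega(\lambda\sqrt d)}\log(p/d)$ samples are necessary to beat the empty graph by a constant factor in expected edit distance. For $d$ below a small multiple of $\sqrt p$, the order of the exponent cannot be improved: with random signs, order $\lambda^{-2}e^{O(\lambda\sqrt d)}\log p$ samples recover all but any fixed fraction of the edges. The lower bound argument extends to randomly perturbed weights on any graph of large average degree, including the Sherrington–Kirkpatrick model.

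## I. INTRODUCTION

Graph selection asks for the edges of a Markov random field, given independent samples from it. For Ising models, efficient algorithms succeed with a number of samples logarithmic in the dimension and exponential in the total weight at a vertex [5], [10], [16].

Santhanam and Wainwright [12], [13] showed that an exponential factor is necessary in the worst case. Its source is what they call *guilt by association*. In a clique of degree $d$ with positive weights $\lambda$, the variables almost always agree, and detecting a missing edge takes $e^{\Omega(\lambda d)}$ samples. In [12] the necessary condition is asserted for every vector $\theta$ of known weights. The argument, however, selects a special graph and uses the FKG inequality, which requires ferromagnetic weights.

The later exponential bounds of [14], [15] are also ferromagnetic. Scarlett and Cevher [14] treat approximate recovery, using ensembles built from cliques and similar dense groups. Shanmugam, Tandon, Dimakis and Ravikumar [15] treat Erdős–Rényi graphs of mean degree above $p^{3/4}$, and leave sparser graphs open. For arbitrary weights on such graphs, the known bound is the counting bound, of order $d\log(p/d)$ [3], [12].

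Signs do help. Following Gaitonde and Mossel [9], Chandrasekaran and Klivans [6] showed that with random signs the exponential factor is at most $\exp O(\lambda^2d+\lambda\sqrt{d\log p})$, on any graph. This raises a question about the assertion in [12]. Can the weights be chosen so that a typical graph escapes the exponential cost altogether?

We show that they cannot. For every $\theta$, guilt by association appears on most pairs of a random graph, with exponent $\Omega(\lambda\sqrt d)$. We also show that $\lambda\sqrt d$ is the best exponent valid for all $\theta$. To our knowledge, no exponential lower bound was previously known for spin glasses, or for arbitrary weights on a random graph.

The lower bound starts from integration by parts over the disorder, which classically shows that two samples from a cold spin glass are close [1]. We apply it to products of exponentially many samples. Series in such products are familiar from diluted spin glasses [7], and the conclusion resembles the isolation lemma [11].

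Section II sets up the problem and Section III states the results. Sections IV and V collect the tools. Section VI shows that most edges barely affect the distribution, and Sections VII and VIII complete the proofs.

## II. PROBLEM STATEMENT

Let $V=\{1,\dots,p\}$. For a pair $e=\{s,t\}$ and $x\in\{-1,+1\}^p$, write $x_e=x_sx_t$. The Ising model with parameters $J$ is

$$\mathbb P_J(x)=\frac1{Z(J)}\exp\Big\{\sum_e J_ex_e\Big\}.$$

We write $\langle\cdot\rangle$ for expectation under the model, and $\mathbb E$ for expectation over random graphs, signs and data. Given the other variables, $X_s$ has mean $\tanh h_s$, where $h_s=\sum_tJ_{st}X_t$. Logarithms are natural.

Fix a weight $\theta_e$ for every pair. As in [12], the class $\mathcal G_{d,p,\theta}$ consists of the models $J_e=\theta_e\mathbf 1\{e\in E\}$, where $E$ has maximum degree at most $d$.

We draw $E$ from the following law $\pi$. Each pair is included independently with probability $q=d/(2p)$, and the result is conditioned on having maximum degree at most $d$. A decoder maps $n$ samples to an edge set $\hat E$, and its error is

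$$\mathrm{err}=\frac{\mathbb E|\hat E\triangle E|}{\mathbb E|E|}.$$

The decoder that always returns the empty graph has $\mathrm{err}=1$. Throughout, $\beta=\lambda\sqrt d$.

Some randomness is needed, since large weights and large degrees do not by themselves hide edges.

**Example 1.** Put weight $-\lambda$ on a clique of $d+1$ vertices. All pairs have the same correlation $\rho$. It satisfies $\rho\le0$ because $\sum_eJ_e\langle X_e\rangle\ge0$, and $\rho\ge-1/d$ because $\langle(\sum_sX_s)^2\rangle\ge0$. By Lemma 1 below, deleting an edge raises its correlation to $\tanh(\lambda+\operatorname{artanh}\rho)$. As $d$ grows, this change tends to $\tanh\lambda$ rather than to zero. $\square$

## III. RESULTS

We first state what random signs achieve.

**Theorem 1.** *Let the $\theta_e$ be independent and uniform on $\{-\lambda,\lambda\}$, and let $E\sim\pi$. Errors are averaged over both, and the decoders are not told the signs.*

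*(a) For each $0<\epsilon<1$ there is $C$ such that, if $C\le d\le\sqrt p/C$ and*
$$n\ge C\lambda^{-2}e^{C\lambda\sqrt d}\log p,$$
*then some decoder has $\mathrm{err}\le\epsilon$.*

*(b) There is an absolute constant $C$ such that, if $d\le\sqrt p$, $d^{-1/2}\le\lambda\le1$ and*
$$n\ge d^2e^{C\lambda\sqrt{d\log p}},$$
*then some decoder has $\mathbb P(\hat E\ne E)\le C/\sqrt{\log p}$.*

The main result is that no weights do substantially better.

**Theorem 2.** *Let $0<\epsilon<1$ and $(48/\epsilon)^2\le d\le p/2$. Let $\theta$ be any vector with $\lambda\le|\theta_e|\le\Lambda$ for all $e$, and let $E\sim\pi$. If*
$$n\le\frac{\epsilon}{440}\,e^{\epsilon\lambda\sqrt d/24}\,\max\Big\{1,\frac{\log(p/d)}{\Lambda^2}\Big\},$$
*then every decoder, even one that knows $\theta$, has $\mathrm{err}\ge1-\epsilon$. The same holds for the Erdős–Rényi graph without the conditioning.*

The first term of the maximum needs no upper bound on the weights. For ferromagnets the exponent need not be sharp, and at fixed $\lambda$ the bound of [15] is stronger in its dense range. Over all choices of signs, the two theorems match.

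**Corollary 1.** *Fix $0<\epsilon<1/2$. Let $N$ be the least $n$ for which some $\theta$ with $\lambda\le|\theta_e|\le2\lambda$ and some decoder have $\mathrm{err}\le\epsilon$. There are $c,C>0$, depending only on $\epsilon$, such that for all $\lambda>0$ and $C\le d\le\sqrt p/C$,*
$$c\,\lambda^{-2}e^{c\lambda\sqrt d}\log p\;\le\;N\;\le\;C\,\lambda^{-2}e^{C\lambda\sqrt d}\log p .$$

The upper bound follows by fixing signs that do at least as well as the average in Theorem 1(a). The lower bound is Theorem 2 with $1/2$ in place of $\epsilon$.

Theorem 2 also applies to exact recovery. We may assume that $\hat E$ has degree at most $d$, so that $|\hat E\triangle E|\le pd$. With $\epsilon=1/6$, Lemma 2 below then gives $\mathbb P(\hat E\ne E)>1/5$.

Thus for $\lambda=1$ and $d$ between a large constant and $\sqrt p$, the best weights need between $e^{c\sqrt d}$ and $e^{C\sqrt{d\log p}}$ samples for exact recovery as $p\to\infty$. We do not close this gap. Theorem 1(b) removes the term $\lambda^2d$ from the exponent of [6], but only for random graphs, and by exhaustive search over neighborhoods.

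The randomness may also lie in the weights instead of the graph.

**Theorem 3.** *Let $0<\epsilon<1$, and let $\mathcal H$ be any graph on $V$ with average degree $d_{\mathcal H}\ge(48/\epsilon)^2$. Start from any parameters, and add $\sigma_e\xi_e$ to each $e\in\mathcal H$. Here $\sigma\le\sigma_e\le2\sigma$, and the $\xi_e$ are independent uniform signs. If*
$$n\le\frac{\epsilon^2}{7000\,\sigma^2}\,e^{\epsilon\sigma\sqrt{d_{\mathcal H}}/12},$$
*then a decoder that knows everything except $\xi$ errs on an expected fraction at least $(1-\epsilon)/2$ of the signs.*

Consider the Sherrington–Kirkpatrick model $J_e=b\,g_e/\sqrt p$, with standard Gaussian $g_e$. Take $\mathcal H=\{e:\tfrac12\le|g_e|\le1\}$ and reveal everything but the signs on $\mathcal H$. For large $p$, guessing those signs with a fixed advantage takes order $p\,b^{-2}e^{\Omega(b)}$ samples. This is superpolynomial once $b/\log p\to\infty$, whereas polynomially many samples suffice for $b\le\sqrt{\log p}$ [6].

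## IV. PRELIMINARIES

### A. Distances between models that differ on one pair

Let $P^-$ be an Ising model, and obtain $P^+$ by adding $\theta_e$ to the parameter of $e$. Let $\tanh K^\pm$ be the mean of $X_e$ under $P^\pm$. Write $\mathrm{TV}$ for their total variation distance, and $\mathcal J=D(P^+\|P^-)+D(P^-\|P^+)$.

Call $e$ **$T$-frozen** if the closed interval between $K^-$ and $K^+$ does not meet $[-T,T]$.

**Lemma 1.** *We have $K^+=K^-+\theta_e$ and $\mathcal J\le\theta_e^2$. If $e$ is $T$-frozen, then*
$$\mathcal J\le4\theta_e^2e^{-2T},\qquad \mathrm{TV}\le e^{-2T}.$$

**Proof.** The likelihood ratio is proportional to $e^{\theta_ex_e}$. Hence the odds of $X_e=1$ are multiplied by $e^{2\theta_e}$, and
$$\mathcal J=\theta_e(\tanh K^+-\tanh K^-),\qquad \mathrm{TV}=\tfrac12|\tanh K^+-\tanh K^-|.$$
The derivative of $\tanh$ is at most $1$ everywhere, and at most $4e^{-2T}$ outside $[-T,T]$. Also $1-\tanh T\le2e^{-2T}$. $\square$

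### B. Random graphs and random signs

One setting covers Theorems 2 and 3. Let $\mathcal H$ be a set of $m$ pairs, and let $\mathcal F$ be a nonempty family of subsets of $\mathcal H$ closed under deletion. Draw $E$ by including each pair of $\mathcal H$ with probability $q\le1/2$ and conditioning on $E\in\mathcal F$. Put

$$A_e=\mathbf 1\{e\in E\},\qquad I_e=\mathbf 1\{E+e\in\mathcal F\},\qquad \eta=\frac1m\sum_e\mathbb P(I_e=0).$$

Note that $I_e$ depends only on $E-e$.

**Lemma 2.** *Given $E-e$, the variable $A_e$ is Bernoulli with mean $qI_e$. We can couple $E\subseteq E^*$, where $E^*$ has the unconditioned law. For $\pi$ with $100\le d\le p/2$, we have $\eta\le2e^{-d/6}$ and $\mathbb E|E|\ge0.248\,pd$.*

**Proof.** The first claim follows from closure under deletion. Revealing the pairs in order, each therefore has conditional probability at most $q$, which gives the coupling.

Under $\pi$, $I_e=0$ requires an endpoint of $e$ to have degree $d$. By the coupling and Chernoff's bound, each endpoint does so with probability at most $e^{-d/6}$. Finally, $\mathbb E|E|=mq(1-\eta)=(p-1)d(1-\eta)/4$. $\square$

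**Lemma 3.** *Let a random graph on $j$ vertices have at most $jd/2$ edges in expectation, with independent uniform weights $\pm\lambda$. Then $\mathbb E\sum_s\langle X_sh_s\rangle\le2\beta j$.*

**Proof.** The sum is at most $2\max_x\sum_eJ_ex_e$. Given the graph, this is twice a maximum of $2^j$ centered sub-Gaussian variables with variance proxy $\lambda^2|E|$. Its mean is at most $2\lambda\sqrt{2|E|j\log2}$. Now apply Jensen's inequality. $\square$

## V. TECHNIQUES

### A. Achievable number of samples

We decode each vertex $s$ by maximizing its conditional likelihood [4]. A *candidate* is a vector $w\in\{0,\pm\lambda\}^{V\setminus s}$ with at most $d$ nonzero entries. It predicts the conditional mean $\tanh(w\cdot X)$. There are at most $(2p)^d$ candidates. Define

$$\Delta_s(w)=\big\langle e^{-4|h_s|}\min\{1,(h_s-w\cdot X)^2\}\big\rangle .$$

**Lemma 4.** *The probability that $w$ has conditional likelihood at least that of the true row of $J$ is at most $\exp(-n\Delta_s(w)/440)$.*

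**Proof.** Let $\rho(a,b)$ be the Bhattacharyya coefficient of two signs with means $\tanh a$ and $\tanh b$. Markov's inequality, applied to the square root of the likelihood ratio, bounds the probability by $\langle\rho(h_s,w\cdot X)\rangle^n$. Since $1-\rho\ge\mathrm{TV}^2/2$,
$$1-\rho(a,b)\ge\tfrac18(\tanh a-\tanh b)^2\ge\tfrac18e^{-4|a|-4}\min\{1,(a-b)^2\}.$$
Finally, $8e^4<440$. $\square$

### B. Necessary number of samples

We use Assouad's method [17]: to decide one pair, the decoder is told all the others.

**Lemma 5.** *Suppose $n$ samples come from $P^+$ with probability $q\le1/2$, and from $P^-$ otherwise. Every test errs with probability at least $q(1-\kappa)$, where $\kappa$ is any of*
$$n\,\mathrm{TV},\qquad\sqrt{n\mathcal J/2},\qquad\frac{n\mathcal J}{\log((1-q)/q)}\quad(q<1/2).$$

**Proof.** Let $\ell$ be the likelihood ratio of the $n$ samples, and let $a=(1-q)/q\ge1$. The least error probability is $q\,(1-\mathbb E^-(\ell-a)_+)$.

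The expectation is at most the total variation distance between the two $n$-fold products. Subadditivity and Pinsker's inequality give the first two choices of $\kappa$.

For the third, the convex function $\ell\log\ell-\ell+1$ is nonnegative and has slope $\log a$ at $a$. It therefore dominates $(\ell-a)_+\log a$. Its expectation is $nD(P^+\|P^-)\le n\mathcal J$. $\square$

## VI. DIVERGENCE BETWEEN MODELS

Work in the setting of Section IV-B, with
$$J_e=J^0_e+\theta_eA_e\ \ (e\in\mathcal H),\qquad J_e=J^0_e\ \ (e\notin\mathcal H).$$
The vector $J^0$ is arbitrary, and $|\theta_e|\ge\lambda$. For each $e\in\mathcal H$, let $P^-$ and $P^+$ be the models of $E-e$ and $E+e$, with corresponding values $K_e^\pm$. Whether $e$ is frozen depends only on $E-e$.

**Theorem 4.** *Let $k=2mq/p\ge2$. For every $T\ge0$,*
$$\frac1m\sum_{e\in\mathcal H}\mathbb P(I_e=1,\ e\text{ is not }T\text{-frozen})\le\frac{8(T+\lambda+2)}{\lambda}\Big(\frac1{\sqrt k}+\eta\Big).$$

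The bound grows linearly in $T$, while the divergence across a frozen pair falls as $e^{-2T}$. The linear growth comes from the next lemma, in which a polynomial of exponentially large degree costs only the logarithm of that degree.

**Lemma 6.** *Let $U\ge0$, $M=\lceil\cosh^2U\rceil$ and*
$$f(z)=\sum_{j=1}^M\frac{z^{2j-1}}{2j-1}.$$

*(i) The function $\phi(u)=f(\tanh u)$ is increasing, and $\phi'\ge0.6$ on $[-U,U]$.*

*(ii) For any distribution on $\{-1,+1\}^p$ and any reals $a_e$,*
$$\sum_ea_ef(\langle X_e\rangle)\le(U+2)\max_{y\in\{-1,+1\}^p}\sum_ea_ey_e .$$

**Proof.** Summing a geometric series gives $\phi'(u)=1-\tanh^{2M}u$. On $[-U,U]$,
$$\tanh^{2M}u\le(1-\cosh^{-2}U)^M\le e^{-1}.$$
This proves (i).

For (ii), let $Y$ be the coordinatewise product of $i$ independent samples. Then $Y\in\{-1,+1\}^p$, and $Y_e$ has mean $\langle X_e\rangle^i$. So $\sum_ea_e\langle X_e\rangle^i$ is at most the stated maximum, for every $i$. That maximum is nonnegative, since its average over $y$ is zero. The coefficients of $f$ are positive, and their sum is at most
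$$1+\tfrac12\log(2M-1)\le1+\tfrac12\log(3e^{2U})\le U+2.\qquad\square$$

**Proof of Theorem 4.** Take $U=T+\lambda$ in Lemma 6, and set
$$a_e=\operatorname{sgn}(\theta_e)(A_e-qI_e),\qquad Q=\mathbb E\sum_{e\in\mathcal H}a_ef(\langle X_e\rangle).$$
We bound $Q$ from both sides.

*Lower bound.* Condition on $E-e$. By Lemma 2, and because $K_e^+-K_e^-=\theta_e$,
$$\mathbb E\big[a_ef(\langle X_e\rangle)\mid E-e\big]=q(1-q)\,I_e\,|\phi(K_e^+)-\phi(K_e^-)| .$$
Every term is thus nonnegative, whatever the signs of the weights.

If $e$ is not $T$-frozen, the interval between $K_e^-$ and $K_e^+$ contains a subinterval of length $\lambda$ inside $[-U,U]$. Using $1-q\ge1/2$, we obtain
$$Q\ge0.3\,q\lambda\sum_e\mathbb P(I_e=1,\ e\text{ is not }T\text{-frozen}).\tag{1}$$

*Upper bound.* Let $A_e^*=\mathbf 1\{e\in E^*\}$ and write
$$A_e-qI_e=(A_e^*-q)-(A_e^*-A_e)+q(1-I_e).$$
The quantities $A^*_e-A_e$ and $q(1-I_e)$ are nonnegative, and each has mean $q\,\mathbb P(I_e=0)$. Together they contribute at most $2mq\eta$ to $\mathbb E\max_y\sum_ea_ey_e$.

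For fixed $y$ and $0<u\le1$, the sum $\sum_e\operatorname{sgn}(\theta_e)(A_e^*-q)y_e$ has log moment generating function at most $mqu^2$ at $u$. This uses $e^z\le1+z+z^2$ for $z\le1$. The expected maximum over $y$ is therefore at most $p\log2/u+mqu$.

Take $u=\sqrt{2\log2/k}\le1$. By Lemma 6(ii),
$$Q\le(T+\lambda+2)\,mq\Big(\frac{2.36}{\sqrt k}+2\eta\Big).\tag{2}$$
Comparing (1) and (2) proves the theorem. $\square$

## VII. PROOF OF THEOREM 1

As in [6], [9], we use the typical size of the local fields instead of their maximum.

### A. Approximate recovery

Let $\gamma=\epsilon/75$ and $H=(2\beta+1)/\gamma^2$, and let $N_s$ be the neighborhood of $s$. The decoder maximizes the conditional likelihood over candidates with at most $(1+\gamma)d/2$ nonzero entries. Let $\hat N_s$ be the support of the maximizer. It joins $s$ and $t$ if $t\in\hat N_s$ or $s\in\hat N_t$. Below, $C$ is large in terms of $\gamma$.

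*Most vertices are good.* Call $t$ heavy if $\langle|h_t|\rangle>H$. We have
$$\langle|h_t|\rangle\le\langle h_t\tanh h_t\rangle+1=\langle X_th_t\rangle+1.$$
By Lemma 3, the expected number of heavy vertices is at most $\gamma^2p$.

Call $t\in N_s$ usable for $s$ if it is not heavy and is adjacent to no other vertex of $N_s$. By Lemma 2, the expected number of ordered pairs $(s,t)$ with $t\in N_s$ unusable is at most $\gamma^2pd+p^3q^3\le2\gamma^2pd$.

Call $s$ good if it is not heavy, has at most $\gamma d$ unusable neighbors, and has degree at most $(1+\gamma)d/2$. The last condition fails with probability at most $2/(\gamma^2d)\le\gamma$, by Chebyshev's inequality. So in expectation at most $4\gamma p$ vertices are not good.

*Candidates that miss many neighbors lose.* Let $s$ be good, and let $w$ vanish on at least $2\gamma d$ vertices of $N_s$. Then $w$ vanishes on a set $R$ of usable neighbors with $|R|\ge\gamma d$.

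Condition on the variables outside $R$. Since $R$ contains no edge, the $X_t$ with $t\in R$ become independent, with means $\tanh h_t$. Write
$$h_s=\bar h+W,\qquad h_s-w\cdot X=z+W,\qquad W=\sum_{t\in R}J_{st}(X_t-\tanh h_t),$$
where $\bar h$ and $z$ are fixed by the conditioning. The conditional variance of $W$ is $v=\lambda^2\sum_{t\in R}\cosh^{-2}h_t\le\beta^2$.

By Markov's inequality, with probability at least $1/2$ both $|\bar h|$ and $|R|^{-1}\sum_{t\in R}|h_t|$ are at most $4H$. On that event, Jensen's inequality gives $v\ge\gamma\beta^2e^{-8H}$.

We claim that, conditionally,
$$\big\langle\mathbf 1\{|W|\le10\beta\}\min\{1,(z+W)^2\}\big\rangle\ge\frac{v}{2(20\beta+1)^2}.\tag{3}$$
If $|z|\ge10\beta+1$, the left side is at least $0.99$ by Chebyshev's inequality, which suffices.

Otherwise $|z+W|\le20\beta+1$ whenever $|W|\le10\beta$. Since $\langle W^4\rangle\le3v^2+4\lambda^2v\le7\beta^2v$,
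$$\big\langle(z+W)^2\mathbf 1\{|W|\le10\beta\}\big\rangle\ge z^2+v-\frac{2z^2v+2\langle W^4\rangle}{100\beta^2}\ge\frac v2 .$$
This proves (3). Consequently
$$\Delta_s(w)\ge e^{-16H-40\beta}\,\frac{\gamma\beta^2e^{-8H}}{4(20\beta+1)^2}\ge c_1\lambda^2d\,e^{-C_1\beta},$$
where $c_1$ and $C_1$ depend only on $\gamma$.

The true row of a good vertex is an allowed candidate. By Lemma 4 and a union bound over $(2p)^d$ candidates, each good vertex has $|N_s\setminus\hat N_s|\le2\gamma d$ with probability at least $1-\gamma$.

*Counting errors.* It follows that $\mathbb E\sum_s|N_s\setminus\hat N_s|\le7\gamma pd$. The size constraint on the candidates gives
$$\mathbb E\sum_s(|\hat N_s|-|N_s|)\le\frac{pd}2\Big(\gamma+\eta+\frac1p\Big)\le\gamma pd.$$
Therefore $\mathbb E|\hat E\triangle E|\le\mathbb E\sum_s|\hat N_s\triangle N_s|\le15\gamma pd$. By Lemma 2, $\mathrm{err}\le75\gamma=\epsilon$. $\square$

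### B. Exact recovery

Let $L=\lambda\sqrt{d\log p}$, so that $L\ge\sqrt{\log p}$. We may assume that $p$ is large. The decoder now maximizes over all candidates.

For $S=\{s,t\}$, let $\mu_S$ be the model with $S$ deleted. Let $g_s,g_t$ be the rows of $J$ restricted to $V\setminus S$. Then
$$\mathbb P_J(x)=\tfrac14\,\mu_S(x_{V\setminus S})\exp\{J_{st}x_sx_t+x_s\,g_s\cdot x+x_t\,g_t\cdot x-D_S\},\tag{4}$$
where $D_S$ is a normalizing constant.

**Lemma 7.** *With probability $1-O(1/\sqrt{\log p})$, every pair $S$ satisfies*
$$D_S\le55L,\qquad\mu_S\big(|g_s\cdot X|+|g_t\cdot X|\le40L\big)\ge\tfrac12 .$$

Assume this for the moment. A wrong candidate $w$ at $s$ has $|w_t-J_{st}|\ge\lambda$ for some $t$. For each configuration outside $S=\{s,t\}$, one of the two values of $x_t$ makes $|h_s-w\cdot x|\ge\lambda$.

By (4) and Lemma 7, $\Delta_s(w)\ge\lambda^2e^{-O(L)}\ge e^{-O(L)}/d$. For large $C$, Lemma 4 and a union bound over the $p(2p)^d$ pairs $(s,w)$ prove Theorem 1(b).

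**Proof of Lemma 7.** If $d\le24\log p$, both statements follow from $2\lambda d\le10L$. Otherwise the conditioning in $\pi$ removes probability at most $pe^{-d/6}\le p^{-3}$. We may therefore take the $J_e$ independent.

We use Freedman's inequality [8]. A martingale with increments at most $b$ and total conditional variance at most $v$ exceeds its initial value by $u$ with probability at most $\exp(-u^2/(2v+2bu))$. For $b=2\lambda$, $v=\beta^2$ and $u=20L$, this is at most $p^{-4}$.

Apply it to $\pm g_s\cdot x$ and $\pm g_t\cdot x$ for fixed $x$. These rows are independent of $\mu_S$. Markov's inequality and a union bound give the second statement for all $S$, with probability $1-O(p^{-2})$.

For the first statement, define the convex functions
$$\Psi_S(g)=\log\langle e^{g\cdot X}\rangle_{\mu_S},\qquad\Psi(g)=\log\langle e^{g\cdot X}\rangle .$$
They are even, nonnegative, zero at zero, and 1-Lipschitz in $\ell_1$. Let $\psi_S(r)$ and $\psi(r)$ be their averages over a vector $g$ with independent entries, equal to $\pm\lambda$ with probability $r/2$ each and to zero otherwise. Put $r_0=2q(1-q)$.

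*Step 1: $D_S\le\psi_S(r_0)+27L$ for all $S$, with probability $1-O(p^{-2})$.* Summing (4) gives $D_S\le\lambda+\max_\pm\Psi_S(g_s\pm g_t)$.

The number of common neighbors of $s$ and $t$ is binomial with mean at most $1/4$. It exceeds $3\log p$ with probability at most $p^{-4}$. Otherwise, zeroing those coordinates changes $\Psi_S$ by at most $6L$.

The resulting vector has the law defining $\psi_S(r_0)$, and is independent of $\mu_S$. Reveal its coordinates one at a time. The Doob martingale of $\Psi_S$ has increments at most $2\lambda$ and total conditional variance at most $pr_0\lambda^2\le\beta^2$. Freedman's inequality completes the step.

*Step 2: $\psi_S(8r_0)\ge2\psi_S(r_0)$.* For a coordinate $u$, tilt $\mu_S$ by all entries of $g$ except $g_u$. Let $\tanh K_u$ be the resulting mean of $X_u$, and let $z_u=\sinh^2\lambda/\cosh^2K_u$.

Setting $g_u=\pm\lambda$ with a uniform sign raises $\Psi_S$ by $\frac12\log(1+z_u)$ on average. Hence
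$$\psi_S'(r)=\tfrac12\sum_u\mathbb E_g\log(1+z_u).$$
By convexity, $\Psi_S(g)\le g\cdot\nabla\Psi_S(g)$. Averaging over $g$ gives
$$\psi_S(r)\le\frac{r\lambda}2\sum_u\mathbb E_g[\tanh(K_u+\lambda)-\tanh(K_u-\lambda)]
=r\lambda\coth\lambda\sum_u\mathbb E_g\frac{z_u}{1+z_u}.$$
Now $z/(1+z)\le\log(1+z)$, and $2\lambda\coth\lambda\le3$ for $\lambda\le1$. So $\psi_S\le3r\psi_S'$. Thus $r^{-1/3}\psi_S(r)$ is nondecreasing, which proves the step. The same derivative formula shows that $\psi$ is nondecreasing.

*Step 3: reduction to a single quantity.* By Jensen's inequality, summing (4) over $x_s,x_t$ gives at least $e^{-D_S}\mu_S(x_{V\setminus S})$. Hence $\Psi_S(g)\le\Psi(g)+D_S$ for $g$ supported outside $S$.

Adding centered entries on $S$ can only increase the average of $\Psi$, so $\psi_S\le\psi+D_S$. With Steps 1 and 2,
$$2\psi_S(r_0)\le\psi(8r_0)+\psi_S(r_0)+27L .$$
Therefore $D_S\le\psi(8r_0)+54L$ for all $S$ simultaneously.

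*Step 4: $\mathbb E\psi(8r_0)\le46\beta$.* We attach new vertices, as in the cavity scheme of [2]. Let $g_1,\dots,g_{17}$ be independent fresh rows, each of density $q$.

Keeping only the first nonzero entry in each coordinate gives a vector of density $1-(1-q)^{17}\ge8r_0$. The discarded entries have conditional mean zero. By Jensen's inequality,
$$\mathbb E\psi(8r_0)\le\mathbb E\Psi\Big(\sum_ig_i\Big)\le17\log2+\mathbb E\log\Big\langle\prod_i\cosh(g_i\cdot X)\Big\rangle .$$

Let $F_j=\log(2^{-j}Z)$ for the random model on $j$ vertices with the same $q$. The last expectation is at most $\mathbb E(F_{p+17}-F_p)$, because centered weights among the new vertices only increase the expected log partition function.

Scaling row $j$ from zero to its full value and using convexity gives $F_j-F_{j-1}\le\langle X_jh_j\rangle$. By exchangeability and Lemma 3, this has mean at most $2\beta$. Since $\beta\ge1$, the step follows.

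Finally, Markov's inequality gives $\mathbb P(\psi(8r_0)>L)\le46/\sqrt{\log p}$. $\square$

## VIII. PROOFS OF THEOREMS 2 AND 3

**Proof of Theorem 2.** Let $\mathcal H$ contain all pairs, and let $J^0=0$. Let $\mathcal F$ be the graphs of degree at most $d$, or all graphs in the unconditioned case. Here $k\ge0.49d$ and $\eta\le0.01/\sqrt d$. Put $T=\epsilon\beta/48-2$.

Suppose first that $T\ge0$. Since $\mathbb E|E|=mq(1-\eta)$, Theorem 4 gives
$$\frac{q\sum_e\mathbb P(I_e=1,\ e\text{ is not }T\text{-frozen})}{\mathbb E|E|}\le\frac{12(T+2)}{\beta}+\frac{12}{\sqrt d}\le\frac\epsilon2 .\tag{5}$$

Fix $e$ and reveal $E-e$ to the decoder. If $I_e=1$, it faces the test of Lemma 5, with $(1-q)/q\ge p/d$. If $e$ is also $T$-frozen, Lemma 1 allows
$$\kappa\le ne^{-2T}\min\Big\{1,\frac{4\Lambda^2}{\log(p/d)}\Big\}\le\frac{4e^4\epsilon}{440}\le\frac\epsilon2 .$$
The decoder then errs on $e$ with conditional probability at least $q(1-\epsilon/2)$. Summing over $e$ and using (5) gives $\mathrm{err}\ge(1-\epsilon/2)^2\ge1-\epsilon$.

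If $T<0$, the hypothesis implies that $n=0$ or $n\Lambda^2\le(\epsilon/8)\log(p/d)$. The bound $\mathcal J\le\Lambda^2$ then gives $\kappa\le\epsilon/8$ for every pair with $I_e=1$, and the conclusion follows in the same way. $\square$

**Proof of Theorem 3.** Take $q=1/2$, let $\mathcal F$ contain all subsets of $\mathcal H$, and let $E=\{e:\xi_e=1\}$. Absorb $-\sigma_e$ into $J^0_e$, so that $\theta_e=2\sigma_e$. Then $\lambda=2\sigma$, $k=d_{\mathcal H}/2$ and $\eta=0$. Put $T=\epsilon\sigma\sqrt{d_{\mathcal H}}/24-2$.

If $T\ge0$, Theorem 4 bounds the expected fraction of pairs that are not $T$-frozen by
$$\frac{6(T+2)}{\sigma\sqrt{d_{\mathcal H}}}+\frac{12}{\sqrt{d_{\mathcal H}}}\le\frac\epsilon2 .$$
Every other pair has $\mathcal J\le64\sigma^2e^{-2T}$, so $\sqrt{n\mathcal J/2}\le\epsilon/2$.

If $T<0$, then $n\le\epsilon^2/(128\sigma^2)$. The bound $\mathcal J\le16\sigma^2$ gives $\sqrt{n\mathcal J/2}\le\epsilon/4$ for every pair.

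In both cases Lemma 5, applied to each sign with the others revealed, gives an expected error fraction of at least $(1-\epsilon)/2$. $\square$
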